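\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Gt}{\widetilde G}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\title{Sharp Finite-Time Rates for Nonsmooth Stochastic\\ Gradient Descent under Markov Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning and decentralized optimization, stochastic gradient descent ({\sf SGD}) is run on data from a Markov chain. We determine its worst-case mean-square error for $\sigma$-strongly convex objectives, without smoothness, bounded gradients or bounded iterates. Suppose that the chain has mixing time $\tau$, the sample losses are $\rho$-weakly convex, and their subgradients are at most $B+L\|x-x^*\|$. Then the error after $k$ steps is of order $(1+\rho/\sigma)\tau B^2/(\sigma^2k)$, with no logarithmic factor. The factor $1+\rho/\sigma$ is absent under independent sampling, and no nonincreasing step sizes remove it. For convex losses, {\sf SGD} is minimax optimal, including the speed at which it forgets its initial point. For arbitrary losses, we give a variant with replay that attains the minimax rate $\tau B^2/(\sigma^2k)$ on finite state spaces.
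\end{abstract}

\section{Introduction}
Stochastic gradient descent ({\sf SGD}) \cite{RM} minimizes an expected loss $f(x)=\E[F(x,\xi)]$ by following subgradients $G(x,\xi)$ of sampled losses. When the samples are independent and $f$ is strongly convex, its mean-square error is $O(1/k)$. This holds even if $f$ is nonsmooth and the subgradients grow linearly \cite{Grimmer}. The shape of the individual losses plays no role, because only the mean and the size of $G$ enter the analysis.

We consider samples generated by a Markov chain with mixing time $\tau$. Convex Lipschitz losses on a bounded domain are treated in \cite{DAJJ,AD}, with logarithmic factors in the rates. Sharper results rely on smoothness. For updates that are Lipschitz in $x$, the Poisson equation gives the rate $O(1/k)$ \cite{BMP,HM}. For smooth losses with condition number $\kappa$, Even \cite{Even} obtains $\widetilde O(\tau/k)$ under uniformly bounded noise. When the noise is bounded only at the optimum, he assumes that every loss is strongly convex, and his noise term has an extra factor $\kappa$. Beznosikov et al.\ \cite{Bez} obtain linear dependence on $\tau$, up to logarithms, for smooth $f$ by randomized batching. Kar et al.\ \cite{Kar} and Sarkar et al.\ \cite{Sarkar} prove $\widetilde O(\tau/k)$ for smooth Polyak--{\L}ojasiewicz objectives, in expectation and with high probability respectively. For mirror descent with dependent data see also \cite{FJL,BS}. The analysis in \cite{BS} allows nonsmooth $f$, but needs a compact domain and Lipschitz continuity of the sample-dependent part of $G$.

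The closest work is that of Doan, Nguyen, Pham and Romberg \cite{DNPR}. Their Theorem~1 states the rate $O(\log k/k)$ for a finite ergodic chain, assuming strong convexity of $f$ and linear growth of $G$, with no smoothness. Our aim is to find the correct rate in this setting. It turns out that the logarithm can be removed, but that the rate of {\sf SGD} also depends on how nonconvex the individual losses are.

\subsection{Main contributions}
Let $f$ be $\sigma$-strongly convex, let $\|G(x,\xi)\|\le B+L\|x-x^*\|$, and put $\kappa=L/\sigma$.
\begin{enumerate}
\item For $\rho$-weakly convex losses, {\sf SGD} has error $O\big((1+\rho/\sigma)\tau B^2/(\sigma^2k)\big)$ (Theorem~\ref{thm:upper}). For convex losses, its error after $T$ suitably chosen steps is
\[
O\Big(\ee^{-cT/(\tau\kappa)}\|x_0-x^*\|^2+\frac{\tau B^2}{\sigma^2T}\Big),
\]
and both terms are minimax optimal up to absolute constants, including the constant $c$. The time scale $\tau\kappa$ replaces the $\tau\kappa^2$, up to a logarithm, required by the argument of \cite{DNPR}.
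\item The factor $1+\rho/\sigma$ is necessary for every nonincreasing step-size sequence (Theorem~\ref{thm:lower}). The construction also shows that the bound of \cite[Theorem~1]{DNPR} cannot hold without a further hypothesis on the losses.
\item With no further hypothesis, a variant of {\sf SGD} that replays old samples has error $O(\tau B^2/(\sigma^2T))$, up to lower-order terms, after $T$ samples and at most $T$ subgradient evaluations (Theorem~\ref{thm:replay}). This is the minimax rate under the assumptions of \cite{DNPR}.
\end{enumerate}
The upper bounds need only convexity and quadratic growth of $f$. They therefore also cover the convex error-bound setting of \cite[Theorem~2]{DNPR}, without its smoothness assumption. We do not treat nonconvex $f$, and we do not claim that the lower-order terms are optimal for nonconvex losses.

\section{Stochastic gradient descent with Markov samples}
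Let $\mu$ be a distribution on a finite set $\Sc$, and write $\mu h=\sum_s\mu(s)h(s)$. The problem is
\[
\underset{x\in\R^m}{\text{minimize}}\quad f(x)=\mu F(x,\cdot).
\]
An oracle returns a subgradient $G(x,s)$ of the loss $F(\cdot,s)$, which may be nonconvex. From a deterministic point $x_0$, {\sf SGD} computes
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\alpha_kG(x_k,\xi_k).
\end{equation}
Here the step sizes are deterministic, and $\{\xi_k\}$ is a Markov chain with transition matrix $P$ and arbitrary initial law. Let $\Fc_k$ be generated by $\xi_0,\dots,\xi_k$, so that $x_{k+1}$ is $\Fc_k$-measurable. Norms are Euclidean unless marked. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Assumptions and preliminaries}
Put $\epsilon_j=\max_s\|P^j(s,\cdot)-\mu\|_1$.

\begin{assump}\label{as:mix}
The chain is irreducible with stationary law $\mu$, and $\epsilon_\tau\le1/2$ for an integer $\tau\ge1$.
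\end{assump}

Thus $\tau$ bounds the usual total-variation mixing time. Let $\Xs$ be the set of minimizers of $f$, and $f^*$ the minimum value. Write $\hat x$ for the projection of $x$ on $\Xs$, and set
\[
r(x)=x-\hat x,\qquad d(x)=\|r(x)\|,\qquad R=d(x_0).
\]

\begin{assump}\label{as:qg}
The function $f$ is convex and $\Xs\ne\emptyset$. For some $\sigma>0$ and all $x$,
\[
g(x):=\mu G(x,\cdot)\in\partial f(x),\qquad f(x)-f^*\ge\tfrac\sigma2d(x)^2 .
\]
\end{assump}

\begin{assump}\label{as:growth}
There are $B\ge0$ and $L\ge\sigma$ such that $\|G(x,s)\|\le B+Ld(x)$ for all $x,s$. We put $\kappa=L/\sigma$.
\end{assump}

These assumptions hold in the strongly convex setting of \cite{DNPR}. The bound $\|G\|\le M(1+\|x\|)$ used there gives $L=\max\{M,\sigma\}$ and $B=M(1+\max_{\Xs}\|x\|)$. They also hold, with $\sigma/2$ in place of $\sigma$, if $f$ is convex, $\Xs$ is bounded and the error bound $\|\nabla f\|\ge\sigma d$ holds. Indeed, the proximal point $p$ defined by $\nabla f(p)=\sigma(x-p)$ satisfies $d(x)\le2\|x-p\|$ and $f(x)-f^*\ge\sigma\|x-p\|^2$.

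We collect some elementary facts. Since $\Xs$ is closed and convex, $r$ is $1$-Lipschitz, and $r(y-\eta r(y))=(1-\eta)r(y)$ for $\eta\in[0,1]$. The sequence $\epsilon_j\le2$ is nonincreasing and submultiplicative. Hence, with $\theta=2^{-1/(4\tau)}$,
\begin{equation}\label{eq:eps}
\epsilon_j\le2^{-\lfloor j/\tau\rfloor}\ \ (j\ge\tau),\qquad \epsilon_j\le4\theta^{4j},\qquad \sum_{j\ge0}\epsilon_j\le3\tau,\qquad 1-\theta\ge\frac1{7\tau}.
\end{equation}
For vector-valued functions $h_t$ on $\Sc$ with $\|h_t\|\le\Gamma$, and any initial law,
\begin{equation}\label{eq:var}
\E\Big\|\frac1n\sum_{t=0}^{n-1}\big(h_t(\xi_t)-\mu h_t\big)\Big\|^2\le\frac{16\tau\Gamma^2}{n}.
\end{equation}
To see this, expand the square. Diagonal terms are at most $4\Gamma^2$, and conditioning on the earlier time bounds a term at lag $j$ by $2\Gamma^2\epsilon_j$. Finally, for $a,b,t,Z\ge0$,
\begin{equation}\label{eq:quad}
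b^2\le a^2+8t(a+b)+8t^2+Z\quad\Longrightarrow\quad b^2\le(a+13t)^2+2Z.
\end{equation}
Indeed, the hypothesis gives $(b-4t)^2\le(\sqrt{a^2+Z}+5t)^2$, so $b\le\sqrt{a^2+Z}+9t$. Now square and use $18t\sqrt Z\le81t^2+Z$.

The next lemma compares $\xi_k$ with an independent stationary sample. Passing to a delayed iterate is a standard device \cite{DAJJ,DNPR}. Here we sum over all delays, as the Poisson equation does, which avoids a logarithm. We also work in $L^2$, so that the error involves the average size of a function instead of its largest value. Define
\[
\Delta_i=\big(\E\|x_{i+1}-x_i\|^2\big)^{1/2},\qquad D_k=\sum_{i=0}^{k-1}\theta^{k-i}\Delta_i .
\]

\begin{lem}\label{lem:dec}
Let Assumption~\ref{as:mix} hold, and let $\phi(x,s)\ge0$ be $\lambda$-Lipschitz in $x$. Then
\[
\E\,\mu\big[\phi(x_k,\cdot)^2\big]\le\Big(\sqrt{\E\,\phi(x_k,\xi_k)^2}+13\lambda D_k\Big)^2+2\epsilon_k\max_s\phi(x_0,s)^2 .
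\]
\end{lem}

\begin{proof}
For $i\le k$, let $a_i^2=\E\,\phi(x_i,\xi_k)^2$ and $b_i^2=\E\,\mu[\phi(x_i,\cdot)^2]$. Put $t=\lambda D_k$. Fix $i<k$ and set $\pi_i=P^{k-i}(\xi_i,\cdot)-\mu$. Both $x_i$ and $x_{i+1}$ are $\Fc_i$-measurable, so
\[
I_i:=(a_{i+1}^2-b_{i+1}^2)-(a_i^2-b_i^2)=\E\sum_s\pi_i(s)\big[\phi(x_{i+1},s)^2-\phi(x_i,s)^2\big].
\]
We have $\sum_s|\pi_i(s)|\le\epsilon_{k-i}$ and $|\pi_i|\le P^{k-i}(\xi_i,\cdot)+\mu$. Factoring the difference of squares and applying Cauchy--Schwarz with the weights $|\pi_i(s)|$ gives
\[
|I_i|\le\lambda\sqrt{\epsilon_{k-i}}\,\Delta_i\,(a_i+b_i+a_{i+1}+b_{i+1}).
\]
For $l\in\{i,i+1\}$, Minkowski's inequality yields
\[
a_l+b_l\le a_k+b_k+2\lambda\sum_{j=i}^{k-1}\Delta_j\le\theta^{-(k-i)}(a_k+b_k+2t).
\]
By \eqref{eq:eps}, $|I_i|\le4\lambda\theta^{k-i}\Delta_i(a_k+b_k+2t)$. Also $|a_0^2-b_0^2|\le Z:=\epsilon_k\max_s\phi(x_0,s)^2$. Summing over $i$ gives $b_k^2\le a_k^2+4t(a_k+b_k)+8t^2+Z$, and \eqref{eq:quad} finishes the proof.
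\end{proof}

\section{Finite-time analysis of {\sf SGD} with Markov samples}
We first bound the error of \eqref{eq:sgd} for weakly convex losses. We then show that the bound is sharp. Lastly, we modify the method to handle arbitrary losses.

\subsection{Convergence analysis: weakly convex losses}

\begin{assump}\label{as:wc}
There is $\rho\ge0$ such that, for all $x,y,s$,
\[
F(y,s)\ge F(x,s)+\ip{G(x,s)}{y-x}-\tfrac\rho2\|y-x\|^2 .
\]
\end{assump}

This covers all convex losses, with $\rho=0$, and all sums of a convex function and a function with Lipschitz gradient. It allows $G(\cdot,s)$ to be discontinuous. Set
\[
\chi=1+\frac\rho\sigma,\qquad
\nu=\begin{cases}\min\{\rho,L\}&\text{if $\rho=0$ or $\Xs$ is a single point},\\ L&\text{otherwise.}\end{cases}
\]
We will prove that
\[
\E\,d(x_k)^2\lesssim\frac{K^2R^2}{k^2}+\frac{\chi\tau B^2}{\sigma^2k},\qquad K\asymp\chi\tau\kappa\Big(1+\frac\nu\sigma\Big).
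\]
The proof uses three lemmas. The first shows that the descent term $\ip{G}{r}$, after a shift, controls the size of $G$. It adapts an inequality for convex functions with a quadratic upper bound \cite{GTD}.

\begin{lem}\label{lem:self}
Let Assumptions~\ref{as:mix}--\ref{as:wc} hold. There is $v:\Sc\to\R^m$ with $\mu v=0$ and $\|v\|\le B$ such that the functions
\[
\Gt(x,s)=G(x,s)-v(s),\qquad N(x,s)=\ip{\Gt(x,s)}{r(x)}+2\nu d(x)^2+B^2/L
\]
satisfy $0\le N\le4Ld^2+2B^2/L$ and
\begin{equation}\label{eq:self}
\max\{\|G\|,\|\Gt\|\}\le5\sqrt{LN},\qquad \max\{B,\nu d\}\le2\sqrt{LN}.
\end{equation}
\end{lem}

\begin{proof}
Once $\|v\|\le B$ is known, the upper bound on $N$ follows from Assumption~\ref{as:growth}.

If $\nu=L$, take $v=0$. Then $\ip Gr\ge-Bd-Ld^2$ gives $2LN\ge B^2+L^2d^2$, which implies \eqref{eq:self}.

Now let $\nu=\rho<L$. For $p\in\Xs$, Assumptions~\ref{as:growth} and~\ref{as:wc} at the point $p+w$ give
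\begin{equation}\label{eq:up}
F(p+w,s)\le F(p,s)+B\|w\|+\tfrac32L\|w\|^2 .
\end{equation}
Fix such a $p$. The functions $F(\cdot,s)+\frac\rho2\|\cdot-p\|^2$ are convex, and their $\mu$-average is minimized at $p$. The subdifferential sum rule provides $v$ with $\mu v=0$ and
\begin{equation}\label{eq:low}
F(x,s)\ge F(p,s)+\ip{v(s)}{x-p}-\tfrac\rho2\|x-p\|^2 .
\end{equation}
Comparing with \eqref{eq:up} as $x\to p$ shows that $\|v\|\le B$.

If $\rho=0$, the slack in \eqref{eq:low} is nonnegative with average $f(x)-f^*$. Since $\mu>0$, it vanishes on $\Xs$. Hence \eqref{eq:low} holds with the same $v$ for every $p\in\Xs$. If $\rho>0$, then $\Xs=\{p\}$. In both cases we may take $p=\hat x$.

By Assumption~\ref{as:wc}, with $G,r,d$ evaluated at $x$,
\[
F(\hat x+w,s)\ge F(x,s)+\ip G{w-r}-\rho\|w\|^2-\rho d^2 .
\]
Combining this with \eqref{eq:up} and \eqref{eq:low} yields
\begin{equation}\label{eq:coco}
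\ip\Gt r+\tfrac32\rho d^2\ge\sup_w\Big\{\ip Gw-B\|w\|-\tfrac52L\|w\|^2\Big\}=\frac{(\|G\|-B)_+^2}{10L}.
\end{equation}
Thus $LN\ge(\|G\|-B)_+^2/10+\nu^2d^2/2+B^2$. It follows that $\|G\|\le\sqrt{11LN}$, $B\le\sqrt{LN}$ and $\nu d\le\sqrt{2LN}$, which proves \eqref{eq:self}.
\end{proof}

The function $N$ may be discontinuous, so Lemma~\ref{lem:dec} does not apply to $\sqrt N$. We replace it by a Lipschitz minorant with almost the same mean.

\begin{lem}\label{lem:minor}
Let Assumptions~\ref{as:mix}--\ref{as:wc} hold, let $\lambda=832\chi\sqrt L$, and define
\[
\phi(y,s)=\inf_x\big\{\sqrt{N(x,s)}+\lambda\|x-y\|\big\}.
\]
Then $\phi$ is $\lambda$-Lipschitz in $y$, $0\le\phi\le\sqrt N$, and
\[
\mu\big[\phi(y,\cdot)^2\big]\ge\big(\tfrac25\sigma+2\nu\big)d(y)^2+B^2/L .
\]
\end{lem}

\begin{proof}
Only the last claim needs proof. Fix $y$ and suppress $s$. Let $\eta=1/(64\chi)$, $z=y-\eta r(y)$, and
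\[
N^*=\ip{\Gt(z)}{r(y)}+2\nu d(y)^2+B^2/L .
\]
Since $r(z)=(1-\eta)r(y)$, \eqref{eq:self} gives $(1-\eta)N^*\ge N(z)-\eta B^2/L\ge N(z)/2$. Therefore $N^*\ge0$ and $\|\Gt(z)\|\le8\sqrt{LN^*}$.

Take any $x$ and put $\delta=\|x-y\|$. Assumption~\ref{as:wc} implies $\ip{\Gt(x)-\Gt(z)}{x-z}\ge-\rho\|x-z\|^2$. Substitute $x-z=\eta r(y)+(x-y)$ and divide by $\eta$:
\[
\ip{\Gt(z)}{r(y)}\le\ip{\Gt(x)}{r(y)}+\frac\delta\eta\big(\|\Gt(x)\|+\|\Gt(z)\|\big)+2\rho\eta\,d(y)^2+\frac{2\rho}\eta\delta^2 .
\]
Because $r$ is $1$-Lipschitz,
\[
\ip{\Gt(x)}{r(y)}+2\nu d(y)^2+B^2/L\le N(x)+\delta\|\Gt(x)\|+4\nu d(x)\delta+2\nu\delta^2 .
\]
Put $t=\sqrt L\,\delta/\eta$. By \eqref{eq:self} and $2\rho\eta\le\sigma/32$, the last two displays give
\[
N^*\le N(x)+8t\big(\sqrt{N(x)}+\sqrt{N^*}\big)+t^2+\sigma d(y)^2/32 .
\]
Apply \eqref{eq:quad}, note that $13t=\lambda\delta$, and take the infimum over $x$. This gives $\phi(y)^2\ge N^*-\sigma d(y)^2/16$. Finally, the $\mu$-average of $\ip{\Gt(z)}{r(y)}$ equals
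\[
\frac{\ip{g(z)}{r(z)}}{1-\eta}\ge\frac{(1-\eta)\sigma}2d(y)^2,
\]
and $\frac{63}{128}-\frac1{16}\ge\frac25$.
\end{proof}

The third lemma bounds the expected descent. Write $e_k=\E\,d(x_k)^2$ and $N_k=\E\,N(x_k,\xi_k)$.

\begin{lem}\label{lem:bias}
Let Assumptions~\ref{as:mix}--\ref{as:wc} hold. For all $k\ge0$ and $\beta\in[0,1/2]$,
\[
2\,\E\ip{G(x_k,\xi_k)}{r(x_k)}\ge\tfrac35\sigma e_k+\beta\big(N_k-2\nu e_k-B^2/L\big)-CY_k,
\]
where $Y_k=\chi\sqrt{LN_k}\,D_k+\chi^2LD_k^2+\epsilon_k(LR^2+B^2/L)$.
\end{lem}

\begin{proof}
Let $q=\E\ip{\Gt(x_k,\xi_k)}{r(x_k)}=N_k-2\nu e_k-B^2/L$. Lemmas~\ref{lem:dec}--\ref{lem:minor} give
\[
\big(\tfrac25\sigma+2\nu\big)e_k+B^2/L\le\big(\sqrt{N_k}+13\lambda D_k\big)^2+2\epsilon_k(4LR^2+2B^2/L),
\]
so $q\ge\frac25\sigma e_k-CY_k$. Write $2q=\beta q+(2-\beta)q$ and apply this bound to the second summand.

It remains to account for $v$. Telescope $r(x_k)$ from $r(x_0)$, and condition the $i$th increment on $\Fc_i$. Since $\|\E[v(\xi_k)\mid\Fc_i]\|\le\epsilon_{k-i}B$,
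\[
\big|\E\ip{v(\xi_k)}{r(x_k)}\big|\le\epsilon_kBR+B\sum_{i<k}\epsilon_{k-i}\Delta_i\le\epsilon_kBR+4BD_k .
\]
This is at most $CY_k$, because $B\le2\sqrt{LN_k}$ by \eqref{eq:self}.
\end{proof}

\begin{thm}\label{thm:upper}
There are absolute constants $c,C>0$ such that the following holds under Assumptions~\ref{as:mix}--\ref{as:wc}. If the step sizes are positive and satisfy
\begin{equation}\label{eq:steps}
\alpha_0\le\bar\alpha:=\frac{c\,\sigma}{\chi\tau L(\sigma+\nu)},\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac\sigma4,
\end{equation}
then for every $k\ge0$,
\[
\E\,d(x_k)^2\le CR^2\prod_{i<k}\Big(1-\frac{\sigma\alpha_i}2\Big)+C\Big(1+\frac\rho\sigma\Big)\frac{\tau B^2\alpha_k}\sigma .
\]
\end{thm}

\begin{proof}
By \eqref{eq:self}, $\Delta_k^2\le25L\alpha_k^2N_k$. Since $d(x_{k+1})\le\|x_{k+1}-\hat x_k\|$,
\[
e_{k+1}\le e_k-2\alpha_k\E\ip{G(x_k,\xi_k)}{r(x_k)}+25L\alpha_k^2N_k .
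\]
Since $D_{k+1}=\theta(D_k+\Delta_k)$, convexity of the square gives
\[
D_{k+1}^2\le\theta D_k^2+\frac{\Delta_k^2}{1-\theta}\le\Big(1-\frac1{7\tau}\Big)D_k^2+175\tau L\alpha_k^2N_k .
\]
For small $c$, Young's inequality and $\chi\tau L\alpha_k\le c$ bound the first two error terms of Lemma~\ref{lem:bias}:
\[
C\alpha_k\big(\chi\sqrt{LN_k}\,D_k+\chi^2LD_k^2\big)\le\frac{\chi D_k^2}{14\tau}+C'\chi\tau L\alpha_k^2N_k .
\]
Let $V_k=e_k+\chi D_k^2$. Combining these estimates with Lemma~\ref{lem:bias}, we obtain, for an absolute constant $C_1$ independent of $c$,
\begin{align*}
V_{k+1}\le{}&\big(1-\tfrac35\sigma\alpha_k+2\nu\beta\alpha_k\big)e_k+\Big(1-\frac1{14\tau}\Big)\chi D_k^2+(C_1\chi\tau L\alpha_k-\beta)\alpha_kN_k\\
&+\beta\alpha_kB^2/L+C\alpha_k\epsilon_k(LR^2+B^2/L).
\end{align*}
Choose $\beta=C_1\chi\tau L\alpha_k$, which eliminates $N_k$. For small $c$, condition \eqref{eq:steps} ensures that $\beta\le1/2$, $2\nu\beta\le\sigma/10$ and $\sigma\alpha_k/2\le1/(14\tau)$. Hence
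\[
V_{k+1}\le\Big(1-\frac{\sigma\alpha_k}2\Big)V_k+C_1\chi\tau B^2\alpha_k^2+C\alpha_k\epsilon_k(LR^2+B^2/L).
\]

Let $\Pi_k=\prod_{i<k}(1-\sigma\alpha_i/2)$ and $U_k=4C_1\chi\tau B^2\alpha_k/\sigma$. By \eqref{eq:steps}, $\alpha_{k+1}\ge(1-\sigma\alpha_k/4)\alpha_k$. Therefore
\[
(1-\sigma\alpha_k/2)U_k+C_1\chi\tau B^2\alpha_k^2\le U_{k+1},\qquad \alpha_0\Pi_k\le\alpha_k .
\]
Iterating the recursion for $V_k-U_k$ gives
\[
V_k\le U_k+\Pi_k\Big(R^2+C\alpha_0(LR^2+B^2/L)\sum_{i\ge0}\frac{\epsilon_i}{\Pi_{i+1}}\Big).
\]
As $\Pi_i\ge\theta^i$, the sum is at most $C\tau$ by \eqref{eq:eps}. The theorem follows from $\alpha_0\tau L\le1$, $\alpha_0\Pi_k\le\alpha_k$ and $L\ge\sigma$.
\end{proof}

\begin{cor}\label{cor}
Let Assumptions~\ref{as:mix}--\ref{as:wc} hold and let $K=\lceil4/(\sigma\bar\alpha)\rceil$. In particular, $K\le C\tau\kappa$ for convex losses.
\begin{enumerate}
\item[(a)] If $\alpha_k=4/(\sigma(k+K))$, then for all $k\ge0$,
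\[
\E\,d(x_k)^2\le\frac{CK^2R^2}{(k+K)^2}+\frac{C\chi\tau B^2}{\sigma^2(k+K)}.
\]
The step sizes $4/(\sigma k)$ of \cite{DNPR} give $\E\,d(x_k)^2\le C(K/k)^2\,\E\,d(x_K)^2+C\chi\tau B^2/(\sigma^2k)$ for $k\ge K$.
\item[(b)] If $T\ge1$ and $\alpha_k=4/\big(\sigma(K+(k-\lceil T/2\rceil)_+)\big)$, a two-phase schedule as in \cite{Stich}, then
\[
\E\,d(x_T)^2\le C\ee^{-T/K}R^2+\frac{C\chi\tau B^2}{\sigma^2T}.
\]
\item[(c)] If $\rho=0$, the step sizes $\alpha_k=4/(\sigma(k+40\kappa))$, which do not depend on $\tau$, give for all $k\ge1$
\[
\E\,d(x_k)^2\le C\Big(\frac{\tau\kappa}k\Big)^2\Big(R^2+\frac{B^2\log^2(2\tau)}{\sigma^2}\Big)+\frac{C\tau B^2}{\sigma^2k}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
In (a), $\Pi_k\le K^2/(k+K)^2$. For the second claim, start at time $K$ and condition on $\Fc_{K-1}$. In (b), $\Pi_T\le\ee^{-T/K}$ and $\alpha_T\le8/(\sigma T)$.

In (c), $\alpha_k\le1/(10L)$. Inequality \eqref{eq:coco} and $\|G\|^2\le2(\|G\|-B)_+^2+2B^2$ then give
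\[
d(x_{k+1})^2\le d(x_k)^2+2\alpha_kBd(x_k)+2\alpha_k^2B^2\le\big(d(x_k)+2\alpha_kB\big)^2 .
\]
So $d(x_k)\le R+C(B/\sigma)\log(2\tau)$ for $k\le K$, which proves the claim in that range. For $k>K$, apply Theorem~\ref{thm:upper} from time $K$.
\end{proof}

\subsection{Convergence analysis: matching lower bounds}
In this subsection $L\ge2\sigma$ and $B>0$. Fix $\sigma,L,B,\rho,\tau$ and a step-size sequence. Let $\mathcal E_k$ be the supremum of $\E\|x_k-x^*\|^2$ over all instances of Assumptions~\ref{as:mix}--\ref{as:wc} in which $f$ is $\sigma$-strongly convex and $R\le B/\sigma$. We will show that
\begin{equation}\label{eq:exact}
\inf_{\{\alpha_k\}\text{ nonincreasing}}\ \limsup_{k\to\infty}\,k\,\mathcal E_k\ \asymp\ \Big(1+\frac\rho\sigma\Big)\frac{\tau B^2}{\sigma^2}.
\end{equation}
The upper bound is Corollary~\ref{cor}(a). The lower bound needs two lemmas. The first applies to every algorithm, and shows that Corollary~\ref{cor}(b) is optimal for convex losses. Bounds of this kind are known \cite{BJNNW,Even,Sarkar}; we include the short proof for our class.

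\begin{lem}\label{lem:minimax}
Let $T\ge1$ and $R_0\ge B/\sigma$. Let $\tilde x$ be any estimator based on the states $\xi_k$ and the functions $F(\cdot,\xi_k)$ for $k<T$. There is an instance of Assumptions~\ref{as:mix}--\ref{as:wc} on $\R$, with $\rho=0$, $\sigma$-strongly convex $f$ and $|x^*|\le R_0$, such that
\[
\E|\tilde x-x^*|^2\ge c\Big(4^{-T/(\tau\kappa)}R_0^2+\frac{B^2}{\sigma^2}\min\Big\{1,\frac\tau T\Big\}\Big).
\]
\end{lem}

\begin{proof}
Let the chain stay put with probability $\vartheta=4^{-1/\tau}$, and otherwise redraw its state from $\mu$. Then $\epsilon_\tau\le1/2$. Suppose that two instances have minimizers $\pm a$ and observation laws at total-variation distance $t$. Then the risk on one of them is at least $(1-t)a^2$. We obtain each term from such a pair.

For the first term, take $\Sc=\{0,1\}$, $\mu(1)=1/\kappa$, $\xi_0=0$, $F(x,0)=0$ and $F(x,1)=\frac L2(x\mp R_0)^2$. Only state $0$ is observed with probability at least $(1-(1-\vartheta)/\kappa)^T\ge\vartheta^{T/\kappa}$.

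For the second term, take $\Sc=\{-1,1\}$, $F(x,s)=\frac\sigma2x^2-\frac B2sx$ and $\mu_\pm(s)=(1\pm\delta s)/2$, with a stationary start and $\delta^{-2}=8(1+2T/\tau)$. The minimizers are $\pm B\delta/(2\sigma)$. Revealing the redraw times bounds the Kullback--Leibler divergence by $(1+2T/\tau)\,4\delta^2=1/2$. Pinsker's inequality gives $t\le1/2$.
\end{proof}

The second lemma produces the factor $\rho/\sigma$. Its losses act like a screw. The chain turns a force in a plane, two coordinates of the iterate lag behind that force, and the lag pushes the third coordinate steadily away from the optimum.

\begin{lem}\label{lem:screw}
There are absolute constants $c_0,c>0$ with the following property. Let $\rho>0$ and $T\ge1$, and let the step sizes be nonincreasing with
\begin{equation}\label{eq:window}
\alpha_{3T}\ge\max\Big\{\frac{\alpha_T}6,\frac1{60\sigma T}\Big\},\qquad \alpha_T\,\tau(\sigma+\rho)\le c_0 .
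\end{equation}
There is an instance of Assumptions~\ref{as:mix}--\ref{as:wc} on $\R^3$, with $4\tau$ states, $\sigma$-strongly convex $f$, $x^*=0$ and $\|G(x,s)-\sigma x\|\le B$, such that for every $x_0$,
\[
\max_{T\le k\le3T}\E\|x_k\|^2\ge c\,\rho\,\tau\,\alpha_T\,B^2/\sigma^2 .
\]
\end{lem}

\begin{proof}
\emph{The instance.} Identify $\R^2$ with $\mathbb C$. Fix a smooth map $\psi:\R^2\to\R^2$ with $\psi(v)=v$ for $|v|\le1$ and $\psi(v)=0$ for $|v|\ge2$. Let the absolute constant $A\ge1$ bound $|\psi|$ and the operator norms of its first two derivatives. Let $h(v)=|v|^2/2$ for $|v|\le3$, and $h(v)=3|v|-9/2$ otherwise.

We may assume that $\sigma=1$ and $B=8A$. The general case follows by replacing $F(x,s)$ with $\sigma b^2F(x/b,s)$, where $b=B/(8A\sigma)$; the normalized parameters are then $\rho/\sigma$ and $\sigma\alpha_k$. Put
\[
\alpha=\alpha_T,\qquad a=\Lambda\alpha\tau,\qquad \ell=\sqrt{2Aa/\rho},\qquad W=\frac a\ell=\sqrt{\frac{\Lambda\alpha\tau\rho}{2A}},\qquad H=1+\frac{2A}a .
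\]
We choose the absolute constant $\Lambda$ large, and then $c_0$ small. In particular, $W\le1/60$ and $\alpha H\le1$. It suffices to prove a lower bound $cW^2$.

Let $\Sc=\mathbb Z/4\tau\mathbb Z$, $\omega=\pi/(2\tau)$ and $\vartheta=4^{-1/\tau}$. The chain moves from $s$ to $s+1$ with probability $\vartheta$, and otherwise jumps to a uniform state. Then $\mu$ is uniform and $\epsilon_\tau\le1/2$. For $x=(u,w)\in\mathbb C\times\R$, define
\[
F(x,s)=\tfrac12\|x\|^2+a\,\Psi\Big(\frac ua,\ \omega s+\frac w\ell\Big),\qquad \Psi(v,\varphi)=2Ah(v)-\ip{\psi(v)}{\ee^{\ii\varphi}},
\]
and let $G=\nabla F$. The mean $f(x)=\frac12\|x\|^2+2Aa\,h(u/a)$ is $1$-strongly convex and is minimized at $0$. Moreover, $\|G(x,s)-x\|\le7A+AW\le8A$.

The second derivative of $\ip{\psi(v)}{\ee^{\ii\varphi}}$ in a direction $(\dot v,\dot\varphi)$ is at most $A(|\dot v|+|\dot\varphi|)^2\le2A|\dot v|^2+2A\dot\varphi^2$. So $\Psi+A\varphi^2$ is convex on $\{|v|<3\}$. On $\{|v|>2\}$ it equals the convex function $2Ah+A\varphi^2$. Being locally convex everywhere, it is convex. Assumption~\ref{as:wc} therefore holds with constant $2Aa/\ell^2=\rho$.

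\emph{Reduction to a linear regime.} Let $\Omega=\{\|x_T\|\le W\}$. If $\mathbb P(\Omega)<1/2$, then $\E\|x_T\|^2\ge W^2/2$ and we are done. Otherwise we work on $\Omega$, and write $\bar\E$ for expectation conditional on $\Omega$. Put $\varphi_k=\omega\xi_k+w_k/\ell$.

Let $k\ge T$. If $|u_k|>a$, the radial terms shrink $|u_k|$ by at least $2A\alpha_k$, without overshoot since $\alpha H\le1$. The term involving $\psi$ moves $u_k$ by at most $A\alpha_k$. Thus $|u_{k+1}|\le|u_k|-\alpha_k$. If $|u_k|\le a$, then
\begin{equation}\label{eq:lin}
u_{k+1}=(1-\alpha_kH)u_k+\alpha_k\ee^{\ii\varphi_k},\qquad w_{k+1}=(1-\alpha_k)w_k+\frac{\alpha_k}\ell\operatorname{Im}q_k,
\end{equation}
where $q_k=u_k\ee^{-\ii\varphi_k}$. In that case $|u_{k+1}|\le a$, because $Ha\ge1$. Since $\sum_{k=T}^{2T-1}\alpha_k\ge1/60\ge W$, both $|u_k|\le a$ and \eqref{eq:lin} hold for all $k\ge2T$.

Also $|\partial_wF-w|\le AW$ everywhere. By induction, $|w_k|\le AW$ for $k\ge T$, and so
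\[
|w_{k+1}-w_k|/\ell\le2AW\alpha/\ell=\alpha\rho .
\]

\emph{The lag.} Let $\zeta=\vartheta\ee^{-\ii\omega}$ and $Q=\zeta/(1-\zeta)$. We have $1-\vartheta\ge1/(2\tau)$, $|1-\zeta|\le3/\tau$ and $\sin\omega\ge1/\tau$. Therefore
\[
|Q|\le2\tau,\qquad \operatorname{Im}Q=-\frac{\vartheta\sin\omega}{|1-\zeta|^2}\le-\frac\tau{36}.
\]
The chain satisfies $\E[\ee^{-\ii\omega\xi_{k+1}}\mid\Fc_k]=\zeta\ee^{-\ii\omega\xi_k}$. With \eqref{eq:lin} and the bound on $|w_{k+1}-w_k|$, this gives for $k\ge2T$
\[
\big|\bar\E q_{k+1}-\zeta\big((1-\alpha_kH)\bar\E q_k+\alpha_k\big)\big|\le a\alpha\rho .
\]
Let $\delta_k=\bar\E q_k-\alpha_kQ$. Since $\zeta(Q+1)=Q$,
\[
|\delta_{k+1}|\le\vartheta|\delta_k|+2\tau\alpha^2H+2\tau(\alpha_k-\alpha_{k+1})+a\alpha\rho .
\]
From here on, sums run over $2T\le k<3T$. Summing the last inequality and using $|\delta_{2T}|\le a+2\tau\alpha$, we get
\[
\frac1T\sum_k|\delta_k|\le2\tau\alpha\Big(\frac{(\Lambda+4)\tau}T+2\tau\alpha H+a\rho\Big).
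\]
By \eqref{eq:window}, $\tau/T\le60c_0$, $\tau\alpha H\le c_0+2A/\Lambda$ and $a\rho\le\Lambda c_0$. We choose $\Lambda$ and $c_0$ so that the right-hand side is at most $\tau\alpha/2592$. Since $\alpha/6\le\alpha_k\le\alpha$,
\[
\sum_k\alpha_k\bar\E\operatorname{Im}q_k\le-\frac{T\alpha^2\tau}{1296}+\frac{T\alpha^2\tau}{2592}=-\frac{T\alpha^2\tau}{2592}.
\]

\emph{The drift.} Sum the recursion for $w_k$ in \eqref{eq:lin} and use $\alpha\tau/\ell=W/\Lambda$:
\[
\Big|\bar\E w_{3T}-\bar\E w_{2T}+\sum_k\alpha_k\bar\E w_k\Big|\ge\frac{T\alpha W}{2592\Lambda}.
\]
The left-hand side is at most $(2+T\alpha)\max_{2T\le k\le3T}|\bar\E w_k|$, and $2+T\alpha\le121T\alpha$. So $|\bar\E w_k|\ge cW$ for some $k\in[2T,3T]$. For this $k$, $\E\|x_k\|^2\ge c^2W^2/2$.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $\rho\ge0$, every $\tau\ge1$ and every nonnegative nonincreasing step-size sequence,
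\[
\limsup_{k\to\infty}k\,\mathcal E_k\ge c\Big(1+\frac\rho\sigma\Big)\frac{\tau B^2}{\sigma^2}.
\]
Hence \eqref{eq:exact} holds.
\item[(b)] Let $\alpha_k=4/(\sigma k)$ for $k\ge1$. For every sufficiently large $T$, there is an instance of Assumptions~\ref{as:mix}--\ref{as:growth} with four states, $\tau=1$ and $\sigma$-strongly convex $f$, such that
\[
\max_{T\le k\le3T}\E\|x_k-x^*\|^2\ge cB^2/\sigma^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Lemma~\ref{lem:minimax} gives the lower bound $c\tau B^2/\sigma^2$. It remains to prove the lower bound $c\rho\tau B^2/\sigma^3$ for $\rho>0$.

Independent uniform signs with $F(x,s)=\frac\sigma2x^2+Bsx$ give $\mathcal E_{k+1}\ge\alpha_k^2B^2$. So we may assume that $\alpha_k\to0$. Put $\beta_j=3^j\sigma\alpha_{3^j}$.

Suppose that $\beta_{j+1}\ge\max\{\beta_j/2,1/20\}$ for infinitely many $j$. For all large such $j$, condition \eqref{eq:window} holds with $T=3^j$. Lemma~\ref{lem:screw} and $T\alpha_T\ge1/(60\sigma)$ then give the claim.

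Otherwise $\beta_j\le1/20$ for all large $j$, so $\sigma\alpha_k\le3/(20k)$ for all large $k$. Choose $\sigma'\in[\sigma,2\sigma]$ with $\sigma'\alpha_k\ne1$ for all $k$. For $F(x,s)=\sigma'x^2/2$ and $x_0=B/\sigma$, we have $x_k=x_0\prod_{i<k}(1-\sigma'\alpha_i)$. Thus $\liminf_k k^{3/5}x_k^2>0$, and $k\mathcal E_k\to\infty$.

(b) Apply Lemma~\ref{lem:screw} with $\tau=1$ and $\rho=c_0\sigma T/8$.
\end{proof}

For $B=\sigma=1$, the instances in part (b) satisfy all hypotheses of \cite[Theorem~1]{DNPR}, with $M=1$ and one fixed chain. The bound stated there tends to zero uniformly over these instances, so it is false without a further assumption. The gap is in \cite[Lemma~3]{DNPR}. There, a mixing estimate for a fixed point $x$ is applied to $x_k$, although $x_k$ depends on the samples in the mixing window. The smoothness constants of our instances grow with $T$, so there is no conflict with the results for smooth losses cited in the introduction.

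\subsection{Convergence analysis: arbitrary losses}
We now drop Assumption~\ref{as:wc}. By Theorem~\ref{thm:lower}, the recursion \eqref{eq:sgd} then has no uniform $O(1/k)$ guarantee. We will show that a modification achieves
\[
\E\,d^2\lesssim\frac{\tau B^2}{\sigma^2T}+O\Big(\frac{\log^2T}{T^2}\Big)
\]
from $T$ samples. The method chooses its query points by running {\sf SGD} on stored samples. It then takes its actual step using fresh samples at those points. The errors of the stored samples therefore enter only at second order in the step size. Replay has been used with Markov data in \cite{BJNNW,NLP}. The pattern of an inexact inner loop followed by an extragradient step comes from \cite{Nem,CJST}.

Fix a block length $n$ and step sizes $\gamma_j$, and set $z_1=x_0$. Round $j\ge1$ has two stages.
\begin{enumerate}
\item \emph{Replay.} Set $y_0=z_j$. For $t=0,\dots,n-1$, draw $\tilde\xi_t$ from the list $\xi_0,\dots,\xi_{2nj-1}$ using an independent uniform index, and set
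\[
y_{t+1}=y_t-\frac{2\gamma_j}nG(y_t,\tilde\xi_t).
\]
\item \emph{Correction.} Let $n$ samples pass, and use the next $n$ to set
\[
z_{j+1}=z_j-\frac{\gamma_j}n\sum_{t=0}^{n-1}G(y_t,\xi_{2nj+n+t}).
\]
\end{enumerate}
Computing $z_J$ takes $T=2nJ$ samples and fewer than $T$ evaluations of $G$.

\begin{lem}\label{lem:round}
Let Assumptions~\ref{as:mix}--\ref{as:growth} hold. Suppose that $n\ge\tau$ and $\epsilon_n\le\sigma\gamma_j\le c/\kappa^2$, where $c$ is a sufficiently small absolute constant. Then
\[
\E\,d(z_{j+1})^2\le\Big(1-\frac{\sigma\gamma_j}4\Big)\E\,d(z_j)^2+C\gamma_j^2B^2\Big(\frac\tau n+\sqrt{\frac{|\Sc|\tau}{nj}}+\sigma\gamma_j\Big).
\]
\end{lem}

\begin{proof}
Write $z=z_j$, $\gamma=\gamma_j$ and $\Gamma=2(B+Ld(z))$. Let $\Hc$ be generated by $\xi_0,\dots,\xi_{2nj-1}$ and the draws of earlier rounds. Let $\hat\mu$ be the empirical law of these samples, and $b=\|\hat\mu-\mu\|_1\le2$. Since $\gamma L\le1/4$, induction on $t$ gives
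\[
\|y_t-z\|\le2\gamma\Gamma t/n,\qquad \max_s\|G(y_t,s)\|\le\Gamma\qquad(0\le t\le n).
\]

Put $g_t=g(y_t)$ and $h_t=G(y_t,\tilde\xi_t)$, with averages $\bar g$ and $\bar h$ over $t<n$. We first study the noiseless correction $z'=z-\gamma\bar g$. Telescoping $\|y_t-z\|^2$ and using $y_n-z=-2\gamma\bar h$ gives
\[
\frac{2\gamma}n\sum_t\ip{h_t}{y_t-z}\le-2\gamma^2\|\bar h\|^2+\frac{2\gamma^2\Gamma^2}n .
\]
Expand $\|z'-\hat z\|^2$, and use this inequality together with $\|\bar g\|^2\le2\|\bar h\|^2+2\|\bar g-\bar h\|^2$. The terms in $\|\bar h\|^2$ cancel, leaving
\begin{align*}
\|z'-\hat z\|^2\le{}&d(z)^2-\frac{2\gamma}n\sum_t\ip{g_t}{y_t-\hat z}+\frac{2\gamma}n\sum_t\ip{g_t-h_t}{y_t-z}\\
&+2\gamma^2\|\bar g-\bar h\|^2+\frac{2\gamma^2\Gamma^2}n .
\end{align*}
By Assumption~\ref{as:qg},
\[
\ip{g_t}{y_t-\hat z}\ge\tfrac\sigma2d(y_t)^2\ge\tfrac\sigma4d(z)^2-2\sigma\gamma^2\Gamma^2 .
\]
Given $\Hc$, the vector $g_t-h_t$ is the sum of $(\mu-\hat\mu)G(y_t,\cdot)$, whose norm is at most $b\Gamma$, and a martingale difference with second moment at most $\Gamma^2$. Therefore
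\[
\E[\ip{g_t-h_t}{y_t-z}\mid\Hc]\le2\gamma b\Gamma^2,\qquad \E[\|\bar g-\bar h\|^2\mid\Hc]\le2\Gamma^2(b^2+1/n),
\]
and
\begin{equation}\label{eq:ideal}
\E[\|z'-\hat z\|^2\mid\Hc]\le\Big(1-\frac{\sigma\gamma}2\Big)d(z)^2+\gamma^2\Gamma^2\Big(4\sigma\gamma+12b+\frac6n\Big).
\end{equation}

Next write $z_{j+1}=z'-\gamma e$. Let $\Hc'$ be $\Hc$ enlarged by the draws of round $j$. Given $\Hc'$, all the points $y_t$ are fixed, and the later samples form a Markov chain started from $\xi_{2nj-1}$. By \eqref{eq:var} and the gap of $n$ samples,
\[
\E[\|e\|^2\mid\Hc']\le16\tau\Gamma^2/n,\qquad \|\E[e\mid\Hc']\|\le\epsilon_n\Gamma\le\sigma\gamma\Gamma .
\]
The conditional mean of the cross term in $\|z_{j+1}-\hat z\|^2$ is thus at most
\[
2\sigma\gamma^2\Gamma\big(d(z)+\gamma\Gamma\big)\le\frac{\sigma\gamma}8d(z)^2+10\sigma\gamma^3\Gamma^2 .
\]
With \eqref{eq:ideal}, this gives
\[
\E[d(z_{j+1})^2\mid\Hc]\le\Big(1-\frac{3\sigma\gamma}8\Big)d(z)^2+C\gamma^2\big(B^2+L^2d(z)^2\big)\Big(\frac\tau n+b+\sigma\gamma\Big).
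\]
The last factor is at most $4$. As $\gamma\le c\sigma/L^2$, the part containing $L^2d(z)^2$ is at most $\sigma\gamma\,d(z)^2/8$. Finally, \eqref{eq:var} applied to the indicator vectors of the states gives
\[
\E b\le\big(|\Sc|\,\E\|\hat\mu-\mu\|_2^2\big)^{1/2}\le\sqrt{8|\Sc|\tau/(nj)} .
\]
Taking expectations completes the proof.
\end{proof}

\begin{thm}\label{thm:replay}
Let Assumptions~\ref{as:mix}--\ref{as:growth} hold. Let $J_0=\lceil C_0\kappa^2\rceil$ for a sufficiently large absolute constant $C_0$, and let $\gamma_j=12/(\sigma(j+J_0))$. If $J\ge J_0$ and $n\ge\tau\lceil\log_2J\rceil$, then with $T=2nJ$,
\[
\E\,d(z_J)^2\le\frac{C\tau B^2}{\sigma^2T}+\frac{C|\Sc|n^2B^2}{\sigma^2T^2}+C\Big(\frac{\kappa^2n}T\Big)^3R^2 .
\]
\end{thm}

\begin{proof}
By \eqref{eq:eps}, $\epsilon_n\le1/J\le\sigma\gamma_j$ for $j<J$. So Lemma~\ref{lem:round} applies in every round. For $0\le j<J$,
\[
\prod_{i=j+1}^{J-1}\Big(1-\frac3{i+J_0}\Big)\le\Big(\frac{j+1+J_0}{J+J_0}\Big)^3 .
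\]
Iterating the lemma and using $J_0\le J$, we obtain
\begin{align*}
\E\,d(z_J)^2&\le C\Big(\frac{J_0}J\Big)^3R^2+\frac{CB^2}{\sigma^2J^3}\sum_{j=1}^{J-1}(j+J_0)\Big(\frac\tau n+\sqrt{\frac{|\Sc|\tau}{nj}}+\frac1{j+J_0}\Big)\\
&\le C\Big(\frac{J_0}J\Big)^3R^2+\frac{CB^2}{\sigma^2}\Big(\frac\tau{nJ}+\sqrt{\frac\tau{nJ}\cdot\frac{|\Sc|}{J^2}}+\frac1{J^2}\Big).
\end{align*}
The square root is at most $\tau/(nJ)+|\Sc|/J^2$. Substituting $J=T/(2n)$ gives the result.
\end{proof}

With $n=\tau\lceil\log_2J\rceil$, the last two terms in Theorem~\ref{thm:replay} are $O(T^{-2}\log^2T)$. The leading term depends on neither the dimension, the number of states nor the shape of the losses, and it matches Lemma~\ref{lem:minimax}. The choice $n=\lceil J^{1/3}\rceil$ gives the same leading term for all large $T$ without knowledge of $\tau$.

\end{document}
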